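# The Least Blow-Up Exponent of Linear Prescribed-Time State Feedback: One, Two, or n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard linear prescribed-time controllers for a system of order $n$ have gains that grow like $(\tau-t)^{-n}$, or faster, near the deadline $\tau$. This paper determines how much of that growth is needed. We study memoryless linear time-varying state feedback for integrator chains of order $n\ge2$ with lower-triangular uncertainty of linear growth. The state must obey a linearly decaying bound that is uniform over the uncertainty. Without a persistent disturbance, the infimum of the possible blow-up exponents is $1$ if the input gain is known, and $2$ if only a positive lower bound on it is known. Neither value depends on $n$. With a bounded persistent disturbance in the input channel, the least exponent is $n$. For the unperturbed double integrator under a gain bound $c/(\tau-t)$, we also find the exact thresholds: $c=3+2\sqrt2$ for convergence and $c=9$ for linear decay.

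## I. Introduction

Prescribed-time controllers bring the state to zero at a time $\tau$ chosen by the user. Finite-time [1] and fixed-time [2] controllers rely on non-Lipschitz feedback, whereas the approach of Song et al. [3] relies on gains that become unbounded at $\tau$. Shakouri and Assadian [4] asked for a state bound that decays linearly to zero, which they called triangular stability. They treated normal form systems with a linearly bounded disturbance and an input gain known only through a lower bound. Their controller is linear, and its gain on $x_i$ is proportional to $(\tau-t)^{-(n-i+1)}$. The same leading power $(\tau-t)^{-n}$ appears in designs based on parametric Lyapunov equations [5], [6].

The singular gain is the main objection to these methods [7], but little is known about how strong it has to be. Its unboundedness is noted in [4, Remark 3] and studied in [8]. Abdel Aal et al. [9] show that its integral must diverge, which excludes exponents below one. Their bound is attained when the whole closed-loop vector field can be assigned, and they leave the frontier for an integrator chain open. Bounded gains are possible with delayed feedback and an exact model [10]. For memoryless linear feedback, the known results leave the whole range of exponents from $1$ to $n$.

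This paper closes that gap for the uncertainty class of [4], enlarged by lower-triangular terms. The exponent $n$ is necessary under a persistent disturbance. Without one, the infimum is $2$ for every $n\ge2$, and it drops to $1$ when the input gain is known. We then address the question of [9] for linear feedback of unperturbed chains under the bound $c/(\tau-t)$. The answer is exact for $n=2$ and asymptotically exact for every $n$.

The construction makes the last integrator unstable for short periods, so that it amplifies a weak sample of another state variable. This is the principle of Armstrong's super-regenerative receiver [11]. The lower bound $2$ is obtained by allowing the input gain to be complex.

## II. Preliminaries

This section fixes the notation, defines the blow-up exponent, and recalls an interpolation identity.

### A. Notations

The maximum norm and its induced matrix norm are written $\|\cdot\|$. The Euclidean norm is written $|\cdot|$. The unit vectors are $e_i$, and $J$ is the upper shift matrix of the appropriate size. The deadline $\tau>0$ is fixed, and
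$$s=\tau-t,\qquad \theta=\ln(1/s).$$
A prime denotes $d/d\theta=s\,d/dt$. For a feedback $u=K(t)x$ with $K=[k_1,\dots,k_n]$, we set $\kappa=sK$.

We write $m=n-1$ and split the state into $z=(x_1,\dots,x_m)$ and $v=x_n$. If $\dot z=Jz+e_mv$, then $\zeta=e^{Js}z$ satisfies
$$\zeta_{m-i}'=\frac{s^{i+1}}{i!}\,v,\qquad 0\le i<m. \tag{1}$$
The states at the start and end of a time interval under discussion are $x^-$ and $x^+$.

### B. Stability Notions

**Definition 1.** Consider a class of plants with persistent disturbance level $\phi_0\ge0$. A measurable, locally bounded gain $K$ on $[0,\tau)$ is *triangular* for the class if there is one $\sigma$ such that every closed-loop solution of every plant in the class satisfies
$$\|x(t)\|\le\sigma\,(\|x(0)\|+\phi_0)\,(1-t/\tau),\qquad 0\le t<\tau. \tag{2}$$

This combines the triangular stability and attractivity of [4] at a fixed deadline. We let $\sigma$ depend on $\tau$. This is unavoidable for an integrator chain with $n\ge2$, because a solution starting at $e_1$ must have $\sup|x_2|\ge1/\tau$.

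**Definition 2.** A gain has *blow-up exponent* $\beta\ge0$ if $s^\beta|K(t)|$ is bounded. For a class of plants, $\beta^*$ is the infimum of the exponents of its triangular gains.

### C. Divided Differences

**Lemma 1.** Let $s_l=s_1\varrho^{l-1}>0$ and $d_l=\prod_{i\ne l}(s_l-s_i)^{-1}$ for $1\le l\le p$, where $0<\varrho<1$. Then
$$\sum_l d_ls_l^i=0\quad(0\le i<p-1),\qquad \sum_l d_ls_l^{p-1}=1.$$
If $\varrho$ is small enough in terms of $p$, then $s_1^{1-p}\le|d_l|\le(2/s_p)^{p-1}$ for all $l$, and $|d_1+\dots+d_l|\ge|d_1|/2$ for $l<p$.

*Proof.* The identities give the leading coefficient of the Lagrange interpolant of $s^i$. The bounds on $d_l$ follow from $s_p/2\le|s_l-s_i|\le s_1$. Finally, $|d_{l+1}/d_l|=(1+O(\varrho))\varrho^{l+1-p}$, so the last term dominates each partial sum with $l<p$. ∎

## III. Main Results

Consider the system
$$\dot x_i=x_{i+1}+f_i(x,u,t)\quad(i<n),\qquad \dot x_n=f_n(x,u,t)+\gamma u, \tag{3}$$
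with a constant $\gamma>0$ and unknown functions $f_i$. Solutions are absolutely continuous. The plant of [4] is the case $f_1=\dots=f_{n-1}=0$, with its known input factor absorbed into $u$.

**Assumption 1.** For given $\phi,\phi_0\ge0$,
$$|f_i|\le\phi\max_{l\le i}|x_l|\quad(i<n),\qquad |f_n|\le\phi\|x\|+\phi_0.$$

**Theorem 1.** Let $n\ge2$ and $\phi\ge0$, and consider all plants (3) that satisfy Assumption 1.

1. If $\phi_0=0$ and $\gamma$ is known, then $\beta^*=1$, and this exponent is attained.
2. If $\phi_0=0$ and $\gamma$ ranges over $[\gamma_{\min},\infty)$ with $\gamma_{\min}>0$, then $\beta^*=2$.
3. If $\phi_0>0$, then $\beta^*=n$ under either hypothesis on $\gamma$, and this exponent is attained.

In items 1 and 2, the gains can be chosen independently of $\phi$. For any given $\nu\ge1$, they can also be chosen so that $\|x\|+|u|\le\sigma s^\nu\|x(0)\|$. The gains constructed for item 2 are independent of $\gamma_{\min}$ and work for every measurable, locally bounded $\gamma(t)\ge\gamma_{\min}$.

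**Remark 1.** The lower bound in item 1 is known [9], and the upper bound in item 3 is a design of the type used in [4], [5]. The main contributions are the construction in item 1 and both directions of item 2.

**Remark 2.** Item 1 extends to every known controllable pair $(A,B)$. By Heymann's lemma [12], there are a matrix $F$ and a vector $w$ such that $(A+BF,Bw)$ is controllable. The companion form of that pair is a plant (3).

**Remark 3.** Theorem 1 concerns exponents. The constants in our construction are large, and item 1 uses the exact value of $\gamma$. The amplification removed from the gain takes place inside the plant, so no improvement under measurement noise is claimed.

The next result concerns the coefficient of the pole. For $f=0$, $\gamma=1$ and $\nu\ge0$, let $c_n(\nu)$ be the infimum of all $c$ for which some measurable gain with $|K(t)|\le c/(\tau-t)$ makes every solution $o((\tau-t)^\nu)$.

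**Theorem 2.** For every $\nu\ge0$,
$$c_2(\nu)=\big(1+\sqrt{2\nu+2}\,\big)^2.$$
For every $n\ge2$, we have $c_n(\nu)\ge n\nu+n(n-1)/2$, and $c_n(\nu)=n\nu+O(\sqrt\nu)$ as $\nu\to\infty$.

**Example 1.** The fourth-order controller in [4, Table I] has exponent $4$. For its uncertainty class with $\phi_0=0$, any exponent above $2$ suffices and none below $2$ does. For $\phi_0>0$, the exponent $4$ cannot be lowered.

**Example 2.** For the double integrator with $|K|\le c/(\tau-t)$, convergence of all solutions at $\tau$ is possible if $c>3+2\sqrt2$ and impossible if $c<3+2\sqrt2$. Linear decay is possible if $c>9$ and impossible if $c<9$. The integral of the gain bound diverges in all these cases.

## IV. Proof of Theorem 1

We first construct the controller for a known input gain and then add an inner loop for an unknown one. The lower bound $2$ and the persistent disturbance are treated last.

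### A. Known input gain

Rescale $u$ so that $\gamma=1$. If $K$ is integrable and $f=0$, Gronwall's inequality keeps nonzero solutions away from zero. Hence $\beta^*\ge1$.

When $\phi_0=0$, along any solution we can write $f=\Delta(t)x$, with $\Delta$ measurable and lower triangular and $\|\Delta\|\le\phi$. Item 1 therefore follows from the next statement, applied with $\alpha=1$ and with $\nu+1$ in place of $\nu$.

**Proposition 1.** Let $n\ge1$, $0<\alpha\le1$ and $\nu\ge1$. There is a gain $K$ such that $sK$ is bounded and piecewise constant, with a bounded number of jumps per unit of $\theta$, and the following holds. For every $\phi_1$ there is a $\sigma$ such that, whenever $\Delta$ is lower triangular and
$$\int_t^\tau\|\Delta\|\le\phi_1(\tau-t)^\alpha\quad\text{for all }t, \tag{4}$$
the solutions of $\dot x=(J+\Delta+e_nK)x$ satisfy $\|x(t)\|\le\sigma s^\nu\|x(0)\|$.

For $n=1$, take $K=-\nu/s$. Now let $n\ge2$.

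A *stage* is an interval $\Theta\le\theta\le(1+\eta)\Theta$, where $\Theta$ is large and $0<\eta\le1/n$ will be fixed at the end. Put $\epsilon=e^{-\Theta}$. In a stage, $\epsilon^{1+\eta}\le s\le\epsilon$, and the elapsed physical time is at most $\epsilon$.

Divide the stage into $N$ *slots* of length $2h$ in $\theta$. The number $N$ is determined in (9) below and depends only on $n$ and $\alpha$. Set
$$c=4nN/\eta,\qquad\text{so that}\qquad e^{-ch/2}=\epsilon^n.$$

Constants $C$ may depend on $n,\alpha,\eta,\phi_1$, but not on $\Theta$, $\Delta$ or the solution. We write $X\preceq Y$ if $X\le C\epsilon^{-C_0\eta}Y$, where $C_0$ depends **only on $n$ and $\alpha$**.

For $0\le j\le n$, define
$$\|x\|_j=\max_i\epsilon^{\max(i-j,0)}|x_i|,$$
and use the same formula for $z$. In these norms, $J$ has norm at most $1/\epsilon$. The matrix $\Delta$ has norm at most $\|\Delta\|$, because it is lower triangular. Let $\Delta_z$ be its upper left $m\times m$ block. If $\dot y=(J+\Delta_z)y+g$ within a stage, Gronwall's inequality gives
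$$\|y\|_j\le C\Big(\|y^-\|_j+\int\|g\|_j\,dt\Big),\qquad 1\le j\le m. \tag{5}$$
For $g=e_mv$, the integral is at most $\epsilon^{n-j}\sup|v|$.

**Pulses.** Let $1\le j\le m$, $|a|\le\epsilon^{-n}$ and $G=\max\{|a|,1/\epsilon\}$. In a slot with center $\theta_*$, put $\theta_\circ=\theta_*-(\ln G)/c$, so that $\theta_\circ\ge\theta_*-h/2$. The *pulse* $(j,a)$ is the feedback
$$su=\begin{cases}c\,(v+ax_j/G)&\text{on }[\theta_\circ,\theta_*),\\ -cv&\text{on the rest of the slot.}\end{cases}$$
Each of its gains has modulus at most $c/s$.

**Lemma 2.** During this slot,
$$\big|v-ax_j^-e^{-c|\theta-\theta_*|}\big|\le C\epsilon^\alpha G\|x^-\|, \tag{6}$$
and at its end $\|x^+\|\le C\epsilon G\|x^-\|$.

*Proof.* Normalize $\|x^-\|=1$. Over the stage, $\int(1+\|\Delta\|)\,dt\le C\epsilon^\alpha$.

Before $\theta_\circ$, the feedback only damps $v$, so $\|x\|\le C$. This gives (6) there, since $\epsilon^\alpha G\ge1$. The damping lasts at least $h/2$. Hence $v=O(\epsilon^\alpha)$ and $x_j=x_j^-+O(\epsilon^\alpha)$ at $\theta_\circ$.

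On $[\theta_\circ,\theta_*]$, let $w=v+ax_j/G$ and $E=e^{c(\theta-\theta_\circ)}$. Both $\dot z$ and $\dot w-(c/s)w$ are bounded by $C(1+\|\Delta\|)\|(z,w)\|$. Gronwall's inequality and variation of constants give
$$\|x\|\le CE,\qquad w=E\,\big(ax_j^-/G+O(\epsilon^\alpha)\big).$$
By (5) with index $m$, we have $\|z\|\le C\epsilon G$. Thus $|v-w|\le C\epsilon G$, and (6) follows.

After $\theta_*$, we have $\|x\|\le CG$ and
$$v=v(\theta_*)e^{-c(\theta-\theta_*)}+O(\epsilon^\alpha G),$$
which gives (6) again. Inequality (5) still yields $\|z\|\le C\epsilon G$. Finally, the equation $\dot v=(-c/s+\Delta_{nn})v+O(\|\Delta\|\|z\|)$ gives $|v^+|\le C\epsilon^{2n}G+C\epsilon G$. ∎

The error of a pulse is proportional to the whole state. Large coordinates must therefore be removed before a small one is sampled. For $1\le j\le n$, put
$$U_j=\max_{i<j}|x_i|\quad(U_1=0),\qquad T_j=\max_{i\ge j}\epsilon^{i-j}|x_i|.$$
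Then $\|x\|_j=\max\{U_j,T_j\}$ and $\|x\|_{j-1}=\max\{U_j,\epsilon T_j\}$. Since $\dot U_j\le(1+\|\Delta\|)U_j+|x_j|$, on any part of a stage we have
$$U_j\le C\big(U_j^-+\epsilon\sup\|x\|_j\big). \tag{7}$$

**Lemma 3.** For each $1\le j\le n$, there is a sequence $\mathsf M_j$ of $\max\{n-j,1\}$ slots during which $\|x\|_j\preceq\|x^-\|$, and after which $T_j^+\preceq\epsilon^\alpha\|x^-\|$.

*Proof.* For $j=n$, use $su=-cv$ for one slot.

Let $j<n$ and $p=n-j$, and normalize $\|x^-\|=1$. Denote the slot centers by $\theta_1,\dots,\theta_p$ and put $s_l=e^{-\theta_l}$. Lemma 1 applies for large $\Theta$, since $\varrho=e^{-2h}\to0$. The numbers
$$\mu_i=\frac1{i!}\int_{-h}^he^{-c|r|-(i+1)r}\,dr,\qquad 0\le i<m,$$
are bounded above and away from zero as $\Theta\to\infty$. Define
$$b_l=-\frac{d_l}{\mu_{p-1}s_l},\qquad q_l=\mu_0\sum_{i\le l}b_is_i.$$
Apply the pulse $(j,b_1)$, followed by the pulses $(m,b_{l+1}/q_l)$ for $1\le l<p$. By Lemma 1,
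$$|b_l|\le C\epsilon^{-p(1+\eta)},\qquad |b_{l+1}/q_l|\le C\epsilon^{-1-p\eta}.$$
All amplitudes are thus at most $\epsilon^{-n}$ for large $\Theta$, independently of $\phi_1$.

Define a reference motion by $\bar v=x_j^-b_le^{-c|\theta-\theta_l|}$ in slot $l$ and
$$\dot{\bar z}=J\bar z+e_m\bar v,\qquad \bar z^-=(x_1^-,\dots,x_j^-,0,\dots,0).$$
By (1), $\bar z_m=q_lx_j^-$ after slot $l<p$. By (1) and Lemma 1, the components $j,\dots,m$ of $e^{Js}\bar z$ vanish after slot $p$. The same components of $\bar z$ then vanish too. Also, $\|\bar z\|_j\preceq1$ by (5).

The difference $z-\bar z$ starts with $\|\cdot\|_j$-norm at most $\epsilon$ and is driven by $\Delta_z\bar z+e_m(v-\bar v)$. Therefore
$$\|z-\bar z\|_j\preceq\epsilon^\alpha+\epsilon^p\sup|v-\bar v|, \tag{8}$$
where the supremum is over the elapsed part of $\mathsf M_j$.

We claim that $|v-\bar v|\preceq\epsilon^{\alpha-p}$ in each slot and that $\|x\|\preceq\epsilon^{1-p}$ at its end. Lemma 2 gives this for the first slot. If it holds through slot $l<p$, then (8) gives
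$$|x_m-q_lx_j^-|\preceq\epsilon^{\alpha+1-p}$$
at the end of that slot. The next pulse has $G\preceq1/\epsilon$, so Lemma 2 gives both assertions for slot $l+1$.

The claim and (8) prove the two conclusions of the lemma. ∎

Let $r=\lceil1/\alpha\rceil$. Define sequences of slots, read from left to right, by
$$\mathsf R_n=\text{empty},\qquad \mathsf R_{j-1}=(\mathsf R_j\mathsf M_j)^r\,\mathsf R_j. \tag{9}$$
The number $N$ is the length of $\mathsf R_0$.

**Lemma 4.** During $\mathsf R_j$ we have $\|x\|_j\preceq\|x^-\|_j$. At its end, $\|x^+\|\preceq\|x^-\|_j$.

*Proof.* The statement is trivial for $j=n$. Assume it for $j$, and start $\mathsf R_{j-1}$ with $\|x^-\|_{j-1}=1$. Then $U_j^-\le1$ and $\|x^-\|_j\le1/\epsilon$.

By the hypothesis and Lemma 3, $\|x\|_j\preceq1/\epsilon$ throughout. Inequality (7) then gives $U_j\preceq1$, and hence $\|x\|_{j-1}\preceq1$, throughout.

A block $\mathsf R_j\mathsf M_j$ that starts with $\|x\|_j=Y$ ends with $\|x\|_j\preceq1+\epsilon^\alpha Y$. After $r$ blocks, $\|x\|_j\preceq1+\epsilon^{r\alpha-1}\preceq1$. The final $\mathsf R_j$ gives $\|x^+\|\preceq1$. ∎

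*Proof of Proposition 1.* We have $\epsilon^n\|x\|\le\|x\|_0\le\epsilon\|x\|$. Lemma 4 with $j=0$ therefore gives
$$\|x^+\|\le C\epsilon^{1-C_0\eta}\|x^-\|,\qquad \sup\|x\|\le C\epsilon^{1-n-C_0\eta}\|x^-\|.$$
Fix $\eta\le1/n$ so that $C_0\eta\le1/4$ and $1/(2\eta)\ge n+2\nu$. Use $K=0$ until a large $\Theta_0$, independent of $\phi_1$. Then run $\mathsf R_0$ in the stages starting at $\Theta_k=(1+\eta)^k\Theta_0$.

Beyond an index depending on $\phi_1$, stage $k$ contracts the state by $e^{-\Theta_k/2}$, with overshoot at most $e^{n\Theta_k}$. The earlier motion costs a bounded factor. Since $\sum_{i<k}\Theta_i=(\Theta_k-\Theta_0)/\eta$, in stage $k$ we obtain
$$\|x\|\le\sigma e^{(n-1/(2\eta))\Theta_k}\|x(0)\|\le\sigma s^\nu\|x(0)\|.$$
Each stage has at most $3N$ jumps and length at least $\eta\Theta_0$. ∎

### B. Unknown input gain

Fix $0<\alpha\le1$. Let $\tilde K$ be the gain of Proposition 1 for dimension $m$, with this $\alpha$ and with decay exponent $\nu+3$. Choose $c_1$ with $\|\tilde K\|\le c_1/s$. We use
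$$u=-k\,(v-\tilde Kz),\qquad k=s^{-1-\alpha}, \tag{10}$$
which has blow-up exponent $2+\alpha$. All constants below are uniform over $\gamma(t)\ge\gamma_{\min}$ and $\|\Delta\|\le\phi$.

In the coordinates $(z,v-\tilde Kz)$, the input gain only damps the last variable. On a fixed interval $[0,t_1]$ with $t_1<\tau$, the gain $\tilde K$ is piecewise smooth with finitely many jumps. Hence $\|x\|\le C\|x(0)\|$ there.

After $t_1$, we use a decoupling transformation of the kind introduced by Chang [13]. Write the last row of $\Delta$ as $[\delta,\delta_n]$. Define a row vector $H$ by $H(t_1)=0$ and
$$\dot H=-\gamma k(H-\tilde K)+R,\qquad R=\delta+\delta_nH-H(J+\Delta_z)-H_mH.$$
Substitution shows that $y=v-Hz$ satisfies
$$\dot y=(\delta_n-H_m-\gamma k)y,\qquad \dot z=(J+\Delta_z+e_mH)z+e_my. \tag{11}$$

While $s\|H\|\le c_1+2$ and $s\le1$, we have $\|R\|\le c_2/s^2$ for a constant $c_2$. Choose $t_1$ so that $s\le1$ and $\gamma_{\min}s^{-\alpha}\ge c_2$ afterwards. In the band $c_1+1\le s\|H\|\le c_1+2$,
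$$\frac{d}{dt}\|H\|\le\frac{c_2-\gamma_{\min}s^{-\alpha}}{s^2}\le0.$$
Thus $H$ exists on $[t_1,\tau)$ and $\|H\|\le(c_1+1)/s$.

Let $Y=\|H-\tilde K\|$. Then $Y\le C/s$, and between jumps $\dot Y\le-\gamma_{\min}kY+C/s^2$. Integrate over an interval without jumps on which $s$ changes by at most a factor of two. This gives $\int kY\,dt\le C/s$, so $\int Y\,dt\le Cs^\alpha$. Each dyadic range of $s$ consists of a bounded number of such intervals. Summing gives
$$\int_t^\tau Y\le Cs^\alpha.$$

Consequently, the lower-triangular matrix $\Delta_z+e_m(H-\tilde K)$, extended by zero before $t_1$, satisfies (4). By Proposition 1, the corresponding fundamental matrix $\Psi$ of the homogeneous $z$-equation obeys $\|\Psi(t)\|\le Cs^{\nu+3}$. Gronwall's inequality gives $\|\Psi(t)^{-1}\|\le Cs^{-c_1}$. From (11),
$$|y|\le Cs^{-c_1-1}\exp(-\gamma_{\min}s^{-\alpha}/\alpha)\,\|x(0)\|.$$
Thus $\int_{t_1}^\tau\|\Psi^{-1}\|\,|y|\,dt\le C\|x(0)\|$, and variation of constants yields $\|z\|\le Cs^{\nu+3}\|x(0)\|$. It follows that $|v|\le Cs^{\nu+2}\|x(0)\|$ and $|u|\le Cs^\nu\|x(0)\|$. Since $\alpha$ can be arbitrarily small, $\beta^*\le2$.

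### C. No exponent below two

Suppose that a gain of exponent $\beta<2$ satisfies (2) with $f=0$ for all constants $\gamma\ge\gamma_{\min}$. Start at $x(0)=e_1$, allow $\gamma$ to be complex, and put $F_t(\gamma)=x_1(t)$. For each $t<\tau$, this is an entire function of exponential type.

Choose $L=Cs^{-\beta}$ with $\sum_{i<n}|k_i|\le L$. Let $\gamma=\mathrm i\omega$ with $\omega$ real and nonzero. The term $\gamma k_nv$ does not change $|v|$, so
$$\frac{d}{dt}|v|\le|\omega|L\|z\|,\qquad \frac{d}{dt}\|z\|\le\|z\|+|v|.$$
Since $L$ is nondecreasing, $E=\|z\|+|v|/\sqrt{|\omega|L}$ satisfies $\dot E\le(1+\sqrt{|\omega|L})E$. Hence
$$\|z(t)\|\le e^{\tau+b\sqrt{|\omega|}},\qquad b=\int_0^\tau\sqrt L\,dt<\infty.$$
For $|\omega|\le1$, we also get $\int_0^\tau|v|\,dt\le C|\omega|\int_0^\tau sL\,dt\le C|\omega|$. As $Je_1=0$, this implies $|F_t(\mathrm i\omega)-1|\le C|\omega|$.

On the closed right half-plane, define $G_t(\gamma)=F_t(\gamma)e^{-2b\sqrt\gamma}$ with the principal square root. The preceding estimates give, uniformly in $t$,
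$$|G_t(\mathrm i\omega)|\le e^\tau,\qquad |G_t(\mathrm i\omega)-1|\le C\sqrt{|\omega|}. \tag{12}$$

For fixed $t$, (2) and continuity make $G_t$ bounded on the positive real axis. The Phragmén–Lindelöf theorem [14] states that a holomorphic function of exponential type in a quadrant is bounded if it is continuous up to the edges and bounded on them. Applied to both quadrants, it shows that $G_t$ is bounded in the half-plane. Hence $G_t$ is the Poisson integral of its boundary values. By (12), uniformly in $t$,
$$|G_t|\le e^\tau,\qquad |G_t(\delta)-1|\le C\sqrt\delta\quad(\delta>0).$$

By (2), $G_t\to0$ on $[\gamma_{\min},\infty)$ as $t\to\tau$. Vitali's theorem [14] says that a uniformly bounded holomorphic family converging on a set with an interior limit point converges throughout the domain. Thus $G_t(\delta)\to0$ for every $\delta>0$. For small $\delta$, this contradicts the last estimate. Item 2 is proved.

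### D. Persistent disturbances

Let $\phi_0>0$, fix $\gamma$, and suppose that $K$ is triangular. For $t_1<\tau$, put $L=1+\gamma\sup_{t\le t_1}|k_1(t)|$ and $x(0)=(\phi_0/L)e_1$. Take $f_n=-\gamma k_1\phi_0/L$ until $t_1$ and zero afterwards, with all other $f_i$ equal to zero. This disturbance is admissible and holds the state constant until $t_1$.

By (2), $x\to0$ and $|x_n|\le2\sigma\phi_0s/\tau$. Integrating backwards $n-1$ times gives $|x_1|\le2\sigma\phi_0s^n/(n!\,\tau)$. At $t_1$, this means
$$L\ge\frac{n!\,\tau}{2\sigma(\tau-t_1)^n}.$$
Therefore $\beta^*\ge n$.

For the converse, put $\xi_i=x_i/s^{n-i+1}$ and $A=J+\operatorname{diag}(n,\dots,1)$. Then
$$\xi'=A\xi+e_n\gamma u+g,\qquad |g|\le Cs|\xi|+\phi_0.$$
The pair $(A,e_n)$ is controllable, so the equation $A^TP+PA-2Pe_ne_n^TP+I=0$ has a positive definite solution. Use $u=-e_n^TP\xi/\gamma_{\min}$, taking $\gamma_{\min}=\gamma$ if the input gain is known. This feedback has exponent $n$.

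The function $W=(\xi^TP\xi)^{1/2}$ satisfies $W'\le(-a+Cs)W+C\phi_0$ for some $a>0$, uniformly in $\gamma\ge\gamma_{\min}$. Since $\int s\,d\theta=\tau$, we get $W\le C(\|x(0)\|+\phi_0)$. This implies (2) and completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

For $n=2$, the variables $y=x_1$ and $w=sx_2$ satisfy
$$y'=w,\qquad w'=(\kappa_2-1)w+\kappa_1e^{-\theta}y. \tag{13}$$

### A. Lower bound for the double integrator

Suppose that $|\kappa|\le c$ and that all solutions are $o(s^\nu)$. We may assume $c\ge2$. With $a=\nu+1$, linearity and backward integration give $|y|+|w|\le Ce^{-a\theta}|x(0)|$. Let $A$ be a primitive of $\kappa_2-1$, so that $-c-1\le A'\le c-1$.

Fix $0<\delta<1$ and a large $\theta_0$. Given $\theta_j$, let $\theta_{j+1}$ be the first later time at which some $r_j\in[\theta_j,\theta_{j+1}]$ satisfies
$$A(\theta_{j+1})-A(r_j)-r_j=-\delta\theta_{j+1}. \tag{14}$$
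The solution with $(y,w)=(1,0)$ at $\theta_j$ obeys
$$w(\theta)=\int_{\theta_j}^\theta e^{A(\theta)-A(r)-r}\kappa_1(r)y(r)\,dr.$$
Until $\theta_{j+1}$, this gives $|w|\le c\theta e^{-\delta\theta}\sup|y|$. For large $\theta_0$, it follows that $y\ge1/2$ on the whole interval. In particular, $\theta_{j+1}$ is finite.

Rescale this solution to have $|x(0)|=1$, and pair it with a solution whose initial state is an orthogonal unit vector. At $\theta_j$, the first has $w=0$ and $|y|\le Ce^{-a\theta_{j+1}}$. The second has $|w|\le Ce^{-a\theta_j}$. The modulus of their Wronskian is a fixed multiple of $e^A$. Hence
$$A(\theta_j)\le-a(\theta_j+\theta_{j+1})+O(1). \tag{15}$$

Equation (14) and $A'\le c-1$ give $cr_j\le(c-1+\delta)\theta_{j+1}$. Thus the ratios $\theta_{j+1}/\theta_j$ are at least $c/(c-1+\delta)>1$. Using $A'\ge-c-1$ on $[\theta_j,r_j]$, we also obtain
$$A(\theta_{j+1})-A(\theta_j)\ge(c+1)\theta_j-(c-1+2\delta)\theta_{j+1}.$$
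Sum this inequality and compare it with (15). For large $j$,
$$a\theta_{j+1}+(2-2\delta)\sum_{i<j}\theta_i\le(c-1-a+3\delta)\theta_j.$$
Inequalities of this type also govern the linear search problem [15].

The sequence $\varrho_j=\sum_{i<j}\theta_i/\theta_j$ is bounded, and $\theta_{j+1}/\theta_j=(1+\varrho_j)/\varrho_{j+1}$. Pass to a subsequence along which $\varrho_j$ tends to its upper limit $\varrho$. We find $\varrho>0$ and
$$c+3\delta\ge1+2a+\frac a\varrho+(2-2\delta)\varrho\ge1+2a+2\sqrt{a(2-2\delta)}.$$
Letting $\delta\to0$ gives $c\ge(1+\sqrt{2a})^2$.

### B. Upper bound for the double integrator

Take any $a>\nu+1$, and put $c=(1+\sqrt{2a})^2$ and $q=1+\sqrt{2/a}$. These numbers satisfy
$$c+1-(c-1)q=a-aq^2. \tag{16}$$
Fix $\ell>0$, and then take $\theta_0$ large. Let $\theta_j=q^j\theta_0$ and $r_j=(1-1/c)\theta_{j+1}-\ell$. Since $q>c/(c-1)$, we have $r_j>\theta_j$. Use $K=0$ before $\theta_0$, and afterwards use
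$$\kappa=[0,\,-c]\ \text{ on }[\theta_j,r_j),\qquad \kappa=[-b_je^{-c\ell},\,c]\ \text{ on }[r_j,\theta_{j+1}),$$
with $b_j\in[0,c^2]$ to be chosen.

On the second interval, set $U=we^{(c-1)(\theta_{j+1}-\theta)}$. Then
$$y'=e^{-(c-1)(\theta_{j+1}-\theta)}U,\qquad U'=-b_je^{-c(\theta-r_j)}y.$$
Both coefficients have bounded integrals, so the transition matrices of this system are uniformly bounded. As the interval grows, $y$ changes by $o(1)$ on its first half and $U$ changes by $o(1)$ on its second half. The solution starting at $(1,0)$ therefore ends with
$$w+(c+1)y=c+1-\frac{2b_j}{c-1}+o(1).$$
By the intermediate value theorem, some $b_j\in[0,c^2]$ makes this exactly zero.

Write $(y,w)(\theta_j)=P_j(1,0)+Q_j(1,-c-1)$. The first interval preserves the first term and multiplies the second by $e^{-(c+1)(r_j-\theta_j)}$. The second interval sends $(1,0)$ to a bounded multiple of $(1,-c-1)$, and it enlarges any vector by at most $Ce^{r_j}$. By (16),
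$$e^{r_j-(c+1)(r_j-\theta_j)}=e^{c\ell}\rho_j,\qquad \rho_j=e^{a\theta_j-a\theta_{j+2}}.$$
Consequently,
$$|P_{j+1}|\le C\rho_j|Q_j|,\qquad |Q_{j+1}|\le C(|P_j|+\rho_j|Q_j|).$$
For $|x(0)|\le1$, induction gives $|P_j|\le C_1^{j+1}e^{-a\theta_{j+1}}$ and $|Q_j|\le C_1^{j+1}e^{-a\theta_j}$.

The same bounds on the transitions, together with $c+1>a$, give $|y|+|w|\le CC_1^{j}e^{-a\theta}$ on $[\theta_j,\theta_{j+1}]$. The factor $C_1^j$ is bounded by a power of $\theta$, so $x=o(s^\nu)$. Finally, $|\kappa|\le c+c^2e^{-c\ell}$. Letting $\ell\to\infty$ and $a\downarrow\nu+1$ proves the formula for $c_2$.

### C. Chains of arbitrary order

If all solutions are $o(s^\nu)$, backward integration gives $x_i=o(s^{\nu+n-i})$. By Liouville's formula, the determinant of the transition matrix is at least $(s/\tau)^c$. This proves $c\ge n\nu+n(n-1)/2$.

For the upper bound, we move one direction at a time into a contracting subspace, an idea familiar from Brockett's stabilization problem [16]. Under $su=-cv$, the chain has the solution $x_1=s^{c+n-1}$. Call the span of its state at a given time the *fast line*.

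**Lemma 5.** Let $c$ be large in terms of $n$, let $\eta=4n^2/c$, and let $\Theta$ be large in terms of $c$. For every nonzero state at $\Theta$, some gain with $|\kappa|\le c$ steers that state onto the fast line at $(1+\eta)\Theta$.

*Proof.* Use the notation of Section IV-A with $N=n$ and slot centers $\theta_1,\dots,\theta_n$. It suffices to construct a trajectory with $|v'|\le c\|x\|$. Such a trajectory does not vanish, and $\kappa=v'x^T/|x|^2$ realizes it.

Normalize $\|x^-\|=1$ and $v^-\ge0$. Until $\theta_1$, set $v'=c\|x\|$. Within $2/c$ units of $\theta$, the variable $v$ becomes the largest coordinate, and it stays so until $\theta_1$. Hence $b_1=v(\theta_1)$ is comparable to $\epsilon^{-2n}$.

After $\theta_1$, set $v=b_l\psi(\theta-\theta_l)$ in slot $l$. Here $\psi(r)=e^{-c|r|}$ for $|r|\le h-1/c$, and $\psi$ decreases linearly to zero on the two end pieces. After $\theta_n$, continue instead with $v=b_ne^{-c(\theta-\theta_n)}$ forever.

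The trajectory then lies on the fast line if $\zeta(\infty)=0$. By (1), this is a linear system for $b_2,\dots,b_n$:
$$\sum_{l=1}^n(1+O(\epsilon))\,(s_l/\epsilon)^i\,b_ls_l=0,\qquad 0\le i<m.$$
The initial value of $\zeta$ is absorbed in the first error term, because $b_1s_1^m\ge C^{-1}\epsilon^{-1}$. The error terms do not depend on the unknowns.

Without these errors, the coefficient matrix is a Vandermonde matrix whose inverse has norm $\preceq1$. By Lemma 1, its solution has $b_ls_l$ proportional to $d_l$. For small $\eta$ and large $\Theta$, the perturbed system is therefore solvable, and each $b_ls_l$ changes by $\preceq\epsilon b_1s_1$.

It follows that $|b_l|\preceq b_1$. On the linear end pieces, the partial-sum bound of Lemma 1 gives $\epsilon b_1\preceq|x_m|$, whereas $|v'|\preceq\epsilon^{2n}b_1$. Thus $|v'|\le c\|x\|$ there. On the exponential pieces, $|v'|=c|v|$. ∎

A cycle starting at $\Theta$ consists of $n$ rounds. Each round is a steering interval from Lemma 5, followed by an interval of length $\Theta/\sqrt c$ with $su=-cv$. The cycle has length $\lambda\Theta$, where $\lambda=n/\sqrt c+O(1/c)$ is independent of $\Theta$. Take $c$ large enough that $\lambda\le1$.

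With $\epsilon=e^{-\Theta}$, each steering transition $S_l$ has norm at most $C\epsilon^{-8n^2}$. Split the state into its components on the fast line and in $\{v=0\}$. Each damping transition then has the form $\Pi_l+O(\epsilon^{\sqrt c})$, where $\Pi_l$ is bounded and annihilates the fast line.

In round $l$, steer a nonzero vector in the range of $\Pi_{l-1}S_{l-1}\cdots\Pi_1S_1$ onto the fast line. If that range is zero, steer any vector. The rank of the product falls in each round until it is zero, so $\Pi_nS_n\cdots\Pi_1S_1=0$. Expanding the true product shows that a cycle contracts by $C\epsilon^{\sqrt c-8n^3}$, with overshoot at most $C\epsilon^{-8n^3}$.

Repeating the cycles, as in the proof of Proposition 1, gives $x=o(s^\nu)$ whenever
$$\nu<\frac{(\sqrt c-8n^3)/\lambda-8n^3}{1+\lambda}=\frac cn-O(\sqrt c).$$
Hence $c_n(\nu)\le n\nu+O(\sqrt\nu)$. ∎

## VI. Conclusions

For memoryless linear state feedback of (3) with a uniform linear-decay bound, the customary singularity $(\tau-t)^{-n}$ is the price of rejecting a persistent disturbance. Without such a disturbance, the infimum of the exponents is one for a known input gain and two for an input gain bounded only from below.

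Three questions remain open:

- whether the exponent two is attained for $n\ge3$;
- which value in $[1,2]$ corresponds to a bounded interval of input gains;
- what the exact value of $c_n(\nu)$ is for $n\ge3$.
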